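# Counting Cuts in Softmax Control Barrier Functions: When Smoothing Needs Fewer Half-Spaces Than Any Invariant Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax (log-sum-exp) barriers are refined by adding half-space cuts. We ask how many cuts are needed to certify a $(1-\varepsilon)$-scaled copy of a convex region. Suppose that a convex body in $\mathbb R^n$ is safe and invariant with margin $\varepsilon$ under a $C^2$ closed loop, and that either the loop is affine or the body is strongly convex. Then $\varepsilon^{-(n-1)/2}$ cuts with unit normals suffice, up to logarithmic factors. This exponent is optimal for such cuts, while invariant polytopes can need order $\varepsilon^{-n/2}$ facets. For controllable planar linear systems with one bounded input and a compact convex safe set, the same bound holds for the maximal controlled invariant set, with no feedback or margin assumed. If this safe set is a polygon and the normals may have different lengths, $O(\log^2(1/\varepsilon))$ cuts suffice. For the double integrator, order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ such cuts are necessary.

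## I. Introduction

A safety certificate must be verified offline and evaluated online, and both tasks become harder as its formula grows. It is therefore useful to know how its size depends on the conservatism one accepts.

The softmax is a standard way to merge constraints into one control barrier function (CBF) [2], [3]. Liu and Fitzsimmons [1] also use it as a synthesis template. When the softmax of the constraints fails the barrier condition, they append half-space cuts with unit normals. They then patch the result with a control Lyapunov function to obtain a control Lyapunov-barrier function (CLBF). They do not estimate how many cuts are needed.

The closest guarantees treat smoothing as a perturbation. Blanchini and Miani [4] smooth a given polyhedral Lyapunov function. Alan and De Schutter [5] show that strict safety of a compact intersection passes to its softmax when the smoothing parameter is large. For affine constraints, both routes need an invariant polytope to start from. The universal approximation theorem for log-sum-exp functions [6] likewise passes through a maximum of affine functions, although numerical fits suggest that softness can help [7]. Without dynamics, Dudley's theorem [8] approximates a convex body within $\varepsilon$ using $O(\varepsilon^{-(n-1)/2})$ facets.

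We show that smoothing can reduce the number of half-spaces needed for invariance. A facet must satisfy the barrier inequality at all its points with a single normal. The softmax averages neighboring normals, and suitable weights cancel the first-order errors. For a given $C^2$ closed loop with a margin, this attains Dudley's exponent whenever the loop is affine or the set is strongly convex (Theorem 1). For controllable planar linear systems with a bounded input, it does so for the maximal controlled invariant subset of a compact convex safe set (Theorem 2). For polygonal safe sets, dropping the normalization of the cuts brings a further exponential saving (Theorem 3). The double integrator in a box gives the following counts.

| Barrier | Half-spaces needed for conservatism $\varepsilon$ |
|---|---|
| Invariant polygon | at least $c/\varepsilon$ |
| Softmax, unit normals | $\varepsilon^{-1/2+o(1)}$ |
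| Softmax, arbitrary normals | between $c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$ and $C\log^2(1/\varepsilon)$ |

These results concern what the template can express. We do not claim that the refinement loop of [1] finds these cuts. The polytope bounds are elementary and serve only as benchmarks.

## II. Preliminaries and problem formulation

### A. System description

Consider $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$, $n\ge2$, and $u\in U\subseteq\mathbb R^m$.

**Definition 1.** A $C^1$ function $h$ is a *strict CBF* if, wherever $h(x)=1$, some $u\in U$ gives $\nabla h\cdot(f+gu)<0$. A positive definite $C^1$ function $W$ is a *CLBF* for $\mathcal C=\{W\le1\}$ if, at each $x\in\mathcal C\setminus\{0\}$, some $u\in U$ gives $\nabla W\cdot(f+gu)<0$.

### B. Safety constraints and cuts

The safe set is $\mathcal C_{\rm safe}=\{h_{\max}\le1\}$, where $h_{\max}=\max_{i\le N_0}h_i$ and each $h_i$ is $C^1$. After adding $N$ cuts $a_j\cdot x\le b_j$, the softmax barrier of [1] at temperature $\tau>0$ is
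$$h_{\rm sm}=1+\frac1\tau\log\Big(E_0+\sum_{j=1}^Ne^{\tau(a_j\cdot x-b_j)}\Big),\qquad E_0=\sum_{i=1}^{N_0}e^{\tau(h_i-1)}.$$
We write $\mathcal C=\{h_{\rm sm}\le1\}$. A cut is a *unit cut* if $|a_j|=1$.

### C. Problem formulation

Let $\mathbb B$ be the closed unit ball and $K$ a convex body with $r\mathbb B\subseteq K\subseteq R\mathbb B$. We seek a strict CBF $h_{\rm sm}$, with as few cuts as possible, such that
$$(1-\varepsilon)K\subseteq\mathcal C\subseteq K.\tag{1}$$

Let $\sigma$ be the support function of $K$, and put
$$D(v,x)=\sigma(v)-v\cdot x,$$
which is nonnegative for $x\in K$. We call $(y,v)$ a *normal pair* if $y\in K$, $|v|=1$ and $D(v,y)=0$.

Throughout, $\varepsilon$ is sufficiently small and $L=\log(1/\varepsilon)$. The positive constants $c,C$ are independent of $\varepsilon$ and may change from line to line.

## III. Invariance at the cost of approximation

### A. From a continuum of cuts to finitely many

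We use two known facts.

**(F1)** [9, Theorem 1.24] Given a finite positive measure on a set and $k$ integrable functions, some positive measure with at most $k$ atoms in that set gives the same $k$ integrals.

**(F2)** [10, Section 3.3] Let $P$ be a convex body between two concentric balls of fixed radii. Define the Macbeath regions
$$\mathcal M(z)=z+\lambda_0\big((P-z)\cap(z-P)\big),\qquad\lambda_0=1/(20\sqrt n).$$
For small $\delta$, any family of disjoint regions with centers at distance $\delta$ from $\partial P$ has $O(\delta^{-(n-1)/2})$ members.

**Lemma 1.** Fix $k\ge1$. For large $\tau$ and any finite positive measure $\mu$ on $\mathbb S^{n-1}$, there is a positive measure $\mu'$ with at most $C\tau^{(n-1)/2}(\log\tau)^{n+1}$ atoms such that
$$\Big|\int(1,v)\,e^{-\tau D(v,x)}\,d(\mu-\mu')(v)\Big|\le\tau^{-k}\mu(\mathbb S^{n-1})\qquad\text{for all }x\in K.$$
The constants depend only on $n,r,R,k$.

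*Proof.* For a unit vector $v$, let $z_v=v/(\sigma(v)+\delta_v)$ be the point of the polar body $K^\circ$ on the ray through $v$ at distance $1/\tau$ from $\partial K^\circ$. Then $c/\tau\le\delta_v\le C/\tau$.

Choose a maximal disjoint family among the regions $\mathcal M(z_v)$ of $K^\circ$. Assign each $v$ to the first member that $\mathcal M(z_v)$ meets. By (F2), this divides the sphere into $O(\tau^{(n-1)/2})$ Borel cells.

A nonnegative affine function $a$ on $K^\circ$ differs from $a(z)$ by at most $\lambda_0a(z)$ on $\mathcal M(z)$. Take $a(z)=1-z\cdot x$ with $x\in K$, so that $a(z_v)=(D(v,x)+\delta_v)/(\sigma(v)+\delta_v)$. For $v,v'$ in the same cell, we obtain
$$1+\tau D(v,x)\le C\big(1+\tau D(v',x)\big).\tag{2}$$

On each cell, use (F1) to match all polynomials of degree at most $p+1$ in the $n+1$ variables $(v,\sigma(v))$. This takes $O(p^{n+1})$ atoms.

Fix $x\in K$ and a cell. If $\tau D\ge(k+1)\log\tau$ throughout the cell, then $e^{-\tau D}\le\tau^{-k-1}$ there. Otherwise, (2) gives $0\le\tau D\le C\log\tau$ throughout the cell. For a suitable $p=O(\log\tau)$, the function $e^{-\tau D}$ is then within $\tau^{-k-1}$ of its Taylor polynomial of degree $p$ in $D$. Since $D$ is linear in $(v,\sigma(v))$, in both cases the error is at most $C\tau^{-k-1}$ times the mass of the cell. ∎

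Let $C_0$ be a large constant, and set
$$\tau=\frac{C_0L}{\varepsilon},\qquad\Lambda=\frac{(n+10)\log\tau}{\tau}\le\frac{2(n+10)}{C_0}\,\varepsilon.$$
Any term $C\Lambda$ below can thus be made a small fraction of $\varepsilon$ by the choice of $C_0$. For a weight $w$ on the sphere with $\tau^n\le w\le\tau^{n+4}$, define
$$S(x)=\int w(v)e^{-\tau D(v,x)}dv,\qquad q(x)=\int v\,w(v)e^{-\tau D(v,x)}dv.$$
The function $S$ is a spherical analogue of the integral behind the universal barrier [11]. Directions with $D>\Lambda$ contribute $O(\tau^{-6})$ to both integrals.

**Lemma 2.** If $h_{\max}\le1-\varepsilon$ on $K$, there is a barrier $h_{\rm sm}$ with at most $C\varepsilon^{-(n-1)/2}L^{2n}$ unit cuts that satisfies (1) and
$$|S(x)-1|+|q(x)-\nabla h_{\rm sm}(x)|\le\tau^{-2}\qquad\text{whenever }h_{\rm sm}(x)=1.\tag{3}$$

*Proof.* Apply Lemma 1 to $w\,dv$ with $k=n+7$. This gives a sum $\hat S$ of the stated number of unit-cut terms. On $K$, the pair $(\hat S,\nabla\hat S/\tau)$ is within $O(\tau^{-3})$ of $(S,q)$, and $E_0$ and $\nabla E_0/\tau$ are $O(e^{-\tau\varepsilon})=O(\tau^{-3})$.

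On $(1-\varepsilon)K$ we have $D\ge r\varepsilon$, so $E_0+\hat S<1$. For $x\in\partial K$, the Lipschitz function $D(\cdot,x)$ has a zero, so $S(x)\ge c\tau^n\tau^{-(n-1)}>2$. The convex set $\{\hat S\le1\}$ therefore contains $0$ and misses $\partial K$, which proves (1). Finally, (3) follows because $\nabla h_{\rm sm}=\nabla(E_0+\hat S)/\tau$ where $h_{\rm sm}=1$. ∎

### B. Barriers for a given feedback

**Theorem 1.** Let the closed loop $F=f+g\kappa$ be $C^2$ near $K$, with $\kappa(K)\subseteq U$. Suppose that $h_{\max}\le1-\varepsilon$ on $K$ and that $v\cdot F(y)\le-\varepsilon$ for all normal pairs. Assume one of the following:

1. $F$ is affine.
2. $K$ is strongly convex: $|x-y|^2\le2\rho D(v,x)$ for all $x\in K$ and all normal pairs $(y,v)$.

Then some strict CBF $h_{\rm sm}$ with at most $C\varepsilon^{-(n-1)/2}L^{2n}$ unit cuts satisfies (1), and $\nabla h_{\rm sm}\cdot F\le-\varepsilon/2$ on $\{h_{\rm sm}=1\}$. The constant and the threshold for $\varepsilon$ depend only on $n,r,R,\rho,N_0$ and bounds for $\|F\|_{C^2(K)}$ and $\|h_i\|_{C^1(K)}$.

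*Proof.* Apply Lemma 2 with $w=\tau^n$. Fix $x$ with $h_{\rm sm}(x)=1$, and regard $D=D(\cdot,x)$ as a Lipschitz function on the sphere. For almost every $v$, the support point $y$ is unique and
$$y-x=\nabla D+Dv,$$
where $\nabla D$ is the tangential gradient.

Let $X(v)$ be the tangential part of $F'(x)^\top v$. Under either assumption, $|F(y)-F(x)-F'(x)(y-x)|\le CD$. Hence
$$v\cdot F(x)\le-\varepsilon-X\cdot\nabla D+CD.\tag{4}$$
The middle term can be much larger than $\varepsilon$, but it cancels on average. Indeed, the divergence theorem on the sphere gives
$$\int(X\cdot\nabla D)\,we^{-\tau D}dv=\frac1\tau\int(\operatorname{div}X)\,we^{-\tau D}dv=O(S/\tau).$$
Also $\int Dwe^{-\tau D}dv\le\Lambda S+O(\tau^{-6})$. Integrating (4) therefore yields
$$q\cdot F(x)\le-(\varepsilon-C\Lambda)S+O(\tau^{-6}),$$
and (3) completes the proof. ∎

**Remark 1.** No smoothness of $\partial K$ is needed. Every intersection of balls of radius $\rho$ satisfies the second assumption.

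**Corollary 1.** Let $U=\mathbb R^m$ and $F(x)=Ax$ with $A$ Hurwitz. Let the $h_i$ be convex with $h_i(0)<1$, and let $\mathcal C_{\rm safe}$ be compact. Then (1) holds for the maximal $F$-invariant set $K\subseteq\mathcal C_{\rm safe}$, with a strict CBF having $O(\varepsilon^{-(n-1)/2}L^{2n})$ unit cuts. Moreover, $\mathcal C$ has a CLBF.

*Proof.* Put $K_\lambda=\{x:e^{(A+\lambda I)t}x\in\mathcal C_{\rm safe}\ \forall t\ge0\}$. For small $\lambda>0$, only times up to a fixed $T$ matter, so $e^{-\lambda T}K\subseteq K_\lambda\subseteq K$. Normal pairs of $K_\lambda$ satisfy $v\cdot Ay\le-\lambda v\cdot y$. Thus Theorem 1 applies to $(1-\lambda)K_\lambda$ with margin $c\lambda$, and we take $\lambda$ to be a small multiple of $\varepsilon$.

The input $\kappa(x)$ strictly decreases a quadratic Lyapunov function on $\mathcal C\setminus\{0\}$, and it strictly decreases $h_{\rm sm}$ on $\partial\mathcal C$. By [1, Theorem 1], such a strictly compatible pair on a compact set can be patched into a CLBF for that set. ∎

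## IV. Maximal safe sets in the plane

A maximal controlled invariant set has no margin and may require a discontinuous feedback. We overcome both difficulties for
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^2,\quad u\in[-1,1],\quad(A,B)\text{ controllable}.\tag{5}$$
In this section and the next, the $h_i$ are convex, $h_i(0)<1$, and $\mathcal C_{\rm safe}$ is compact. Its maximal controlled invariant subset $K_{\max}$ is a convex body with $0$ in its interior. Put
$$H(x,p)=\min_{|u|\le1}p\cdot(Ax+Bu)=p\cdot Ax-|p\cdot B|.$$
Controlled invariance implies $H\le0$ on the normal pairs of $K_{\max}$.

### A. A linear map creates a margin

**Lemma 3.** For small $\lambda>0$, there is a matrix $T_\lambda=I+O(\lambda)$ such that
$$(1-C\lambda)K_{\max}\subseteq T_\lambda K_{\max}\subseteq(1-\lambda)K_{\max},$$
and $H\le-c\lambda$ on the normal pairs of $T_\lambda K_{\max}$.

*Proof.* Choose a row vector $\omega$ with $\omega B=0$ and $\omega AB=1$, and put $Z=B\omega$. Then $ZB=0$, $Z^2=0$ and $ZAZ=Z$. Since $\omega(AZ-ZA)=\omega$, we have $AZ-ZA=I+BY$ for some row $Y$. Consequently, $T=I-\lambda Z$ satisfies
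$$T^{-1}B=B,\qquad T^{-1}AT=A-\lambda I-B(\lambda Y+\lambda^2\omega).$$
Set $T_\lambda=sT$ with $s=1-C_1\lambda$. The inclusions hold for large $C_1$.

Let $(y,v)$ be a normal pair of $K_{\max}$, and choose $|u|\le1$ with $v\cdot(Ay+Bu)\le0$. The corresponding normal at $T_\lambda y$ is $p=T^{-\top}v$. The input $u'=s(u+(\lambda Y+\lambda^2\omega)y)$ is admissible for large $C_1$, and
$$p\cdot(AT_\lambda y+Bu')=s\,v\cdot(Ay+Bu-\lambda y)\le-c\lambda.\qquad∎$$

### B. Unit cuts with a switching input

**Theorem 2.** For (5), some strict CBF $h_{\rm sm}$ with $O(\varepsilon^{-1/2}L^4)$ unit cuts satisfies (1) with $K=K_{\max}$. The squared gauge (Minkowski functional) of $\mathcal C$ is a CLBF.

*Proof.* By Lemma 3, after changing $\varepsilon$ by a constant factor, it suffices to treat a body $K$ with $h_{\max}\le1-\varepsilon$ on $K$ and $H\le-\varepsilon$ on its normal pairs.

Write $v(\theta)=v_0\cos\theta+e_0\sin\theta$, with unit vectors $v_0\perp B$ and $e_0\parallel B$. Put $\xi(\theta)=v\cdot Av'$. By controllability, we may choose the sign of $e_0$ so that $\xi(0)=\xi(\pi)>0$. Apply Lemma 2 with the $\pi$-periodic weight
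$$w(\theta)=\tau^{6-4\theta/\pi},\qquad0\le\theta<\pi,$$
which jumps upward where the minimizing input switches.

Fix $x$ with $h_{\rm sm}(x)=1$. By (3), it suffices to prove $H(x,q)\le-c\varepsilon$. Split $S=S_++S_-$ and $q=q_++q_-$ over $I_+=[0,\pi)$ and $I_-=[-\pi,0)$. Integrating over an interval of length $1/\tau$ after each jump, and using $S\le2$, gives
$$e^{-\tau D(0)}+e^{-\tau D(\pi)}\le C\tau^{-5}.\tag{6}$$

*Step 1: Each half-circle.* Let $u_\pm=-\operatorname{sign}(v\cdot B)$ on the interior of $I_\pm$. As in (4),
$$v\cdot(Ax+Bu_\pm)\le-\varepsilon-\xi D'+CD.$$
Integrate this against $we^{-\tau D}$ over $I_\pm$, using
$$-\int\xi D'we^{-\tau D}=\frac1\tau\big[\xi we^{-\tau D}\big]-\frac1\tau\int(\xi w)'e^{-\tau D}.$$
The lower endpoint contributes a negative term. At the upper endpoint $w$ tends to $\tau^2$, so its contribution is $O(\tau^{-4})$ by (6). Since $|(\xi w)'|\le Cw\log\tau$, we obtain
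$$H(x,q_\pm)\le-\tfrac\varepsilon2S_\pm+C\tau^{-4}.\tag{7}$$
This proves the claim if $\min(S_+,S_-)\le\tau^{-2}$. Assume from now on that both exceed $\tau^{-2}$.

*Step 2: The switching direction.* Each of $I_\pm$ contains a direction with $D\le\Lambda$. All such directions lie in the arc $G=\{v:v\cdot x\ge r/2\}$, whose length is at most $\pi-c$. One of $\pm v_0$ lies in $G$ between the two directions. Shifting $\theta$ by $\pi$ if necessary, assume it is $v_0$. It is a nonnegative combination of the two directions, with coefficient sum at most $2R/r$. Sublinearity of $D$ in $v$ gives $D(0)\le C\Lambda$.

Take a normal pair $(y,v_0)$ and write $y-x=D(0)v_0+se_0$. We claim that $s\ge-C_1\Lambda$ for a large constant $C_1$. Otherwise, on $G\cap I_-$,
$$D(\theta)\ge D(0)\cos\theta+|s\sin\theta|\ge D(0)+\Lambda|\theta|.$$
There $w=\tau^{2+4|\theta|/\pi}$, so (6) gives $we^{-\tau D}\le C\tau^{-3}$. Outside $G$ we have $D>\Lambda$. Hence $S_-=O(\tau^{-3})$, a contradiction.

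Since $v_0\cdot Ay\le-\varepsilon$ and $\xi(0)>0$, it follows that
$$v_0\cdot Ax\le-\varepsilon-s\,\xi(0)+CD(0)\le-\varepsilon/2.\tag{8}$$

*Step 3: A common input.* We have $e_0\cdot q_+>0>e_0\cdot q_-$. Suppose that $e_0\cdot q\ge0$; in the other case, exchange $+$ and $-$ in this step. There are $t\in(0,1]$ and $\alpha$ with $tq_++q_-=\alpha v_0$. Taking the inner product with $x$, and using $0<v_0\cdot x\le R$, gives $\alpha\ge c(tS_++S_-)$. By (7) and (8),
$$H(x,q)=(1-t)H(x,q_+)+\alpha\,v_0\cdot Ax\le-c\varepsilon.$$

*Step 4: The CLBF.* The set $\mathcal C$ is convex with $C^1$ boundary, so its squared gauge $W$ is $C^1$. For $y\in\partial\mathcal C$ and $0<s\le1$, the vector $\nabla W(sy)$ is a positive multiple of $p=\nabla h_{\rm sm}(y)$. Finally, $H(sy,p)\le sH(y,p)<0$. ∎

## V. Unnormalized cuts give root-exponential convergence

Allowing $|a_j|$ to vary gives each cut its own temperature. We will place gentle cuts in the middle of each boundary arc and increasingly steep cuts toward its ends. Such geometric clustering is familiar from rational approximation [12], [13]. Here the weights must also be positive, which we achieve by using the linear flow to write the contribution of each temperature as a convolution.

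In this section the $h_i$ are affine, so $\mathcal C_{\rm safe}$ is a polygon, and $K=K_{\max}$.

### A. The boundary of the maximal set

The next lemma is a version of the familiar bang-bang description of this boundary.

**Lemma 4.** The boundary $\partial K$ is a finite union of points, segments and curved arcs $\gamma((a,b))$, where $-\infty\le a<b\le\infty$. On each curved arc, $\gamma'=A\gamma\pm B$ with a fixed sign and $\det(\gamma',\gamma'')\ne0$. At an infinite end of $(a,b)$, the curve converges exponentially.

*Proof.* Remove from $\partial K$ its intersections with the edges of $\mathcal C_{\rm safe}$, its two faces with normals orthogonal to $B$, and the zeros of $Ax\pm B$. By controllability, each of these fields has at most one zero. Finitely many open arcs remain. On such an arc $\Gamma$, the sign of $v\cdot B$ is the same for all normals, say positive.

Fix $y\in\Gamma$. No admissible trajectory from $y$ reaches $\operatorname{int}K$ while staying in $\operatorname{int}\mathcal C_{\rm safe}$. Otherwise the same input would safely steer a neighborhood of $y$ into $K$, contradicting maximality.

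Let $x(t)$ start at $y$ and stay in $K$ under an input $u$. Let $\bar x(t)$ start at $y$ with input $-1$. For small $t$,
$$\bar x(t)-x(t)=-\int_0^te^{A(t-s)}B\,(1+u(s))\,ds$$
is a small nonnegative multiple of a vector close to $-B$. Since $-B$ points from $y$ into $\operatorname{int}K$, convexity gives $\bar x(t)\in K$. By the previous paragraph, $\bar x(t)\in\Gamma$.

The field $Ax-B$ has no zero on $\Gamma$, so each forward orbit runs monotonically along $\Gamma$ to one of its ends. Two orbits cannot run toward each other, by uniqueness. If two ran apart, continuous dependence would fail at the point separating the two directions. Thus $\Gamma$ is a single orbit segment.

Since $\gamma''=A\gamma'$, the determinant either never vanishes or vanishes identically, and in the latter case $\Gamma$ is straight. Finally, a convergent exponential polynomial converges exponentially. ∎

### B. Patching temperatures

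**Lemma 5.** For small $\eta>0$, there is a sum $S$ of $O(\log^2(1/\eta))$ exponentials of affine functions with $S(0)\le1/2$ and
$$K\subseteq\{S\le1\}\subseteq(1+C\eta)K.$$

*Proof.* Let $M$ be a large multiple of $\log(1/\eta)$. Fix a curved arc $\gamma$ and put
$$\ell_s(x)=-\frac{\det(\gamma'(s),\,x-\gamma(s))}{\det(\gamma'(s),\gamma''(s))}.$$
By Cayley–Hamilton, $\int_0^te^{As}ds=d_0(t)I+d(t)A$, where $d$ is entire and $d(t)=t^2/2+O(t^3)$. Hence
$$\ell_s(\gamma(t))=-d(t-s).\tag{9}$$
The zero line of $\ell_s$ is tangent to $K$, so $\ell_s\le0$ on $K$. Fix $\rho_0>0$ such that $|d(t)-t^2/2|\le|t|^2/4$ for complex $|t|\le\rho_0$.

*Step 1: Temperatures.* Define
$$\delta_j=\tfrac1{20}\min(\rho_0,\ t_j-a,\ b-t_j),\qquad t_{j+1}=t_j+\delta_j,\qquad\tau_j=M/\delta_j^2.$$
Then $|\delta_{j+1}/\delta_j-1|\le1/20$. The steps are geometric near a finite end and constant near an infinite end. By Lemma 4, we can choose $t_0$ and $J=O(\log(1/\eta))$ so that $\gamma((a,t_2])$ and $\gamma([t_{J-1},b))$ have diameter at most $\eta$.

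*Step 2: Weights.* Let $\chi_j$ be the indicator of $[t_j,\infty)$. Let $k_j$ be the probability density equal to $Z_j^{-1}e^{-\tau_jd(t)}$ on $|t|\le\delta_j/4$ and zero elsewhere. Its normalizing constant satisfies $Z_j\ge c\delta_j/\sqrt M$. For $1\le j<J$, put
$$w_j=k_{j-1}*\chi_j-k_{j+1}*\chi_{j+1}.$$
The first term reaches $1$ before the second leaves $0$. Thus $0\le w_j\le1$, with support in $I_j=[t_j-\delta_j/3,\ t_j+4\delta_j/3]$. Because convolution commutes, the following sum telescopes:
$$\sum_{j=1}^{J-1}k_j*w_j=k_0*k_1*\chi_1-k_{J-1}*k_J*\chi_J.\tag{10}$$
The right side is at most $1$ everywhere and equals $1$ on $[t_2,t_{J-1}]$.

*Step 3: Localization.* Set
$$S_j(x)=Z_j^{-1}\int e^{\tau_j\ell_s(x)}w_j(s)\,ds.$$
The measure $Z_j^{-1}w_j\,ds$ has mass $O(\sqrt M)$. For $s\in I_j$, the part of $\partial K$ in the half-plane $\{\ell_s>-\delta_j^2/64\}$ is connected. It contains $\gamma(s)$ and, by (9), neither of $\gamma(s\pm\delta_j/4)$. Therefore
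$$\tau_j\ell_s\le-M/64\quad\text{on }\partial K\setminus\gamma([s-\delta_j/4,\ s+\delta_j/4]).\tag{11}$$
Also $\tau_j\ell_s(0)\le-cM$, because $-(r/R)x\in K$ for every $x\in K$. Up to an error $O(e^{-cM})$, it follows that $S_j(\gamma(t))$ equals $(k_j*w_j)(t)$, and that $S_j$ vanishes at $0$ and on the rest of $\partial K$.

*Step 4: Finitely many cuts.* By (F1), replace $Z_j^{-1}w_j\,ds$ by a positive measure with $O(M)$ atoms in $I_j$ and the same moments up to order $p=\lceil100M\rceil$.

Suppose that $x=\gamma(t)$ with $|t-t_j|\le2\delta_j$. The integrand $s\mapsto e^{-\tau_jd(t-s)}$ is bounded by $e^{108M}$ on the complex disc $|s-t_j|\le10\delta_j$. On $I_j$, it is thus within $Ce^{108M}5^{-p}\le e^{-M}$ of its Taylor polynomial of degree $p$. At every other point of $\partial K$, and at $0$, the integrand is at most $e^{-cM}$ on $I_j$ by Step 3. So the replacement changes $S_j$ by $O(e^{-cM})$ on $\partial K\cup\{0\}$.

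*Step 5: Assembly.* Add these finite sums over all $j$ and all curved arcs. For each segment of $\partial K$, with unit normal $v$, add the term $\exp(-D(v,x)/\eta^2-1/\eta)$. The total $\bar S$ has $O(\log^2(1/\eta))$ terms. By (10) and the choice of $M$:

- $\bar S\le1+\eta^2$ on $\partial K$, and hence on $K$ by convexity;
- $\bar S(0)\le\eta^2$;
- $\bar S\ge1-\eta^2$ on each $\gamma([t_2,t_{J-1}])$.

Put $S=\bar S/(1+\eta^2)$. For $x\in\gamma([t_2,t_{J-1}])$, convexity gives
$$S((1+\eta)x)\ge(1+\eta)S(x)-\eta S(0)>1.$$
For $x$ on a segment, the added term gives $S((1+2\eta/r)x)>1$. Thus the gauge of $\{S\le1\}$ is at least $1-C\eta$ on an $\eta$-dense subset of $\partial K$. This gauge is $1/r$-Lipschitz, which proves the outer inclusion. ∎

**Theorem 3.** For (5) with affine $h_i$, some strict CBF $h_{\rm sm}$ with $O(\log^2(1/\varepsilon))$ cuts, not necessarily unit cuts, satisfies (1) with $K=K_{\max}$. The squared gauge of $\mathcal C$ is a CLBF.

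*Proof.* Take $\lambda$ to be a small multiple of $\varepsilon$ in Lemma 3, and take $\eta=\varepsilon^3$ in Lemma 5. Put $K'=T_\lambda K$, $\tilde S=S\circ T_\lambda^{-1}$ and $\tilde K=\{\tilde S\le1\}$. Then $K'\subseteq\tilde K\subseteq(1+C\eta)K'\subseteq\operatorname{int}K$.

Let $(x,p)$ be a normal pair of $\tilde K$, and let $y$ be the point of $K'$ nearest to $x+p$. Since $p\cdot(x-y)\ge0$,
$$1+|x-y|^2\le|x+p-y|^2\le(1+C\eta)^2.$$
The vector $x+p-y$ is normal to $K'$ at $y$, so $(x,p)$ is within $C\sqrt\eta$ of a normal pair of $K'$. Hence $H(x,p)\le-c\varepsilon+C\varepsilon^{3/2}<0$. Since $\tilde S$ is convex and $\tilde S(0)<1$, its gradient does not vanish on $\partial\tilde K$. Thus $\tilde S$ is a strict CBF.

For any $\tau$, each term of $\tilde S$ can be written as $e^{\tau(a_j\cdot x-b_j)}$. As $\tau\to\infty$ with $\tilde S$ fixed, $E_0\to0$ in $C^1(\tilde K)$. For large $\tau$, the resulting $h_{\rm sm}$ is therefore a strict CBF with $(1-\lambda)\tilde K\subseteq\mathcal C\subseteq\tilde K$. This gives (1), and Step 4 of Theorem 2 gives the CLBF. ∎

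## VI. Lower bounds and examples

The lower bounds count all terms of the softmax. The original constraints in our examples are boxes, which contribute $2n$ terms with unit normals.

**Proposition 1.** Suppose that $\partial K$ has a point with two distinct unit normals, and a relatively open $C^2$ patch with positive principal curvatures. Let $S=\sum_{j=1}^Ne^{\tau(v_j\cdot x-b_j)}$, with $|v_j|=1$ and any $\tau>0$. If $\mathcal C=\{S\le1\}$ satisfies (1), then $N\ge c(\varepsilon L)^{-(n-1)/2}$.

*Proof.* Let $\phi(s)$ be the mean of $e^{sx_1}$ over the unit sphere, so that $\log\phi(s)\ge c\min(s,s^2)$. Averaging $S$ over the sphere of radius $r/2$ gives $S(0)\phi(\tau r/2)\le1$. By convexity of $\log S$, on $\partial\mathcal C$ we have
$$R|\nabla S|\ge-\log S(0)\ge c\min(\tau,\tau^2),\qquad\nabla^2S\preceq\tau^2I.$$
The principal curvatures of $\partial\mathcal C$ are thus at most $C\max(1,\tau)$. By Blaschke's rolling theorem [14], every boundary point lies in a ball contained in $\mathcal C$ of radius $\varrho=c/\max(1,\tau)$.

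Let $v\ne v'$ be unit normals at $y\in\partial K$. One such ball has center $z$ with $|y-z|\le\varrho+R\varepsilon$. It lies in $K$, so
$$2\varrho\le(v+v')\cdot(y-z)\le|v+v'|(\varrho+R\varepsilon).$$
Hence $\varrho\le C\varepsilon$, and $\tau\ge c/\varepsilon$.

We may assume $N\le\varepsilon^{-n}$. Every term is at most $1$ on $\mathcal C$, so $b_j\ge(1-\varepsilon)\sigma(v_j)$. At each point of $\partial\mathcal C$, some term is at least $1/N$. The $N$ caps $\{D(v_j,\cdot)\le C\varepsilon L\}$ therefore cover $\partial K$. Each covers area $O((\varepsilon L)^{(n-1)/2})$ of a fixed compact part of the curved patch. ∎

Taking $F(x)=-x$ and $K$ a lens formed by two balls shows that the exponent in Theorem 1 is optimal for every $n\ge2$.

**Example 1 (Damped rotation).** Let $K=\mathbb B$, $\mathcal C_{\rm safe}=[-2,2]^n$ and $F(x)=\Omega x-\varepsilon x$, where $\Omega x=(-x_2,x_1,0,\dots,0)$. Theorem 1 applies with uniform constants.

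Suppose that an invariant polytope $P$ satisfies (1). On a facet with unit normal $v$, we have $|x-v|\le\sqrt{2\varepsilon}$ and $v\cdot\Omega x\le\varepsilon$. The total flux of $\Omega x$ is zero, so $\int_{\partial P}|v\cdot\Omega x|\le C\varepsilon$. By Markov's inequality, the conditions $|\Omega v|\ge1/2$ and $|\Omega v\cdot x|\le C\varepsilon$ hold together on a part of $\partial P$ of area at least $c$.

Since $\Omega v$ is tangent to the facet, each facet contributes area $O(\varepsilon\cdot\varepsilon^{(n-2)/2})$ to this part. Thus $P$ has at least $c\varepsilon^{-n/2}$ facets.

**Example 2 (Double integrator).** Let $\dot x_1=x_2$, $\dot x_2=u$, $|u|\le1$ and $\mathcal C_{\rm safe}=[-1,1]^2$. Writing $t_+=\max(t,0)$, the braking distance gives
$$K_{\max}=\big\{|x_2|\le1,\ -1+\tfrac12(-x_2)_+^2\le x_1\le1-\tfrac12(x_2)_+^2\big\}.$$
By Theorem 2 and Proposition 1, the least number of unit cuts is $\varepsilon^{-1/2+o(1)}$.

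Now let a controlled invariant convex polygon satisfy (1), and write its right boundary as $x_1=\varphi(x_2)$. On $[1/4,3/4]$, concavity and (1) give $\varphi'<0$, so invariance requires $x_2+\varphi'\le0$. Thus $\psi=\varphi+x_2^2/2$ is nonincreasing, with $\psi''=1$ on each edge. An edge of height $l$ lowers $\psi$ by at least $l^2/2$. The heights sum to $1/2$ and the total drop is $O(\varepsilon)$, so there are at least $c/\varepsilon$ edges.

For this example, Theorem 3 can be improved by at most about one logarithmic factor.

**Proposition 2.** Let $K=K_{\max}$ be as in Example 2, and let $S$ be a sum of $N$ exponentials of affine functions. If $\mathcal C=\{S\le1\}$ satisfies (1), then $N\ge cL/\log L$.

*Proof.* Boundedness forces $N\ge3$. Suppose that $N\log N=o(L)$ along a sequence $\varepsilon\to0$. Then $\beta=\exp(L/(16N))$ satisfies $\log\beta/\log N\to\infty$.

Use coordinates $t=x_2/\delta$ and $z=(x_1-1)/\delta^2$, with $\delta=\varepsilon^{1/4}\beta^{2j}$ for some $j\in\{0,\dots,N\}$. Increasing $j$ by one multiplies the gradient norm of each exponent by at least $\beta^2$. So for some $j$, every term is either *slow*, with gradient norm at most $1/\beta$, or *steep*, with gradient norm at least $\beta$. In the square $Q=[-1,1]^2$, the set $K$ becomes $K_0=\{z\le-t_+^2/2\}$, and $\partial\mathcal C$ lies within $O(\sqrt\varepsilon)$ of $\partial K_0$.

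Let $S_0$ be the sum of the slow terms and $\nu=\max_Q|S_0-1|$. We have $\nu>0$, since otherwise $S=1$ on an open set, and hence everywhere. Put $\Phi=(S_0-1)/\nu$. On $Q$,
$$e^{-2/\beta}\nabla^2\Phi(0)\preceq\nabla^2\Phi\preceq e^{2/\beta}\nabla^2\Phi(0).$$
These Hessians are bounded because $|\Phi|\le1$. Along a subsequence, $\Phi$ therefore converges uniformly to a nonzero polynomial $\Phi_\infty$ of degree at most two, with $\Phi_\infty\le0$ on $K_0\cap Q$.

Suppose that $\Phi_\infty<0$ at a point of the arc $z=-t^2/2$, $0<t<1$. At each nearby point of $\partial\mathcal C$, some steep term is at least $c\nu/N$. Every steep term is at most $\nu$ on $\mathcal C\cap Q$. A fixed subarc is then covered by $N$ caps of depth $\zeta=O(\beta^{-1}\log N+\sqrt\varepsilon)$. This is impossible, since each cap covers length $O(\sqrt\zeta)$ and $N\sqrt\zeta\to0$.

Thus $\Phi_\infty$ vanishes on the arc, and it must be a positive multiple of $z+t^2/2$. It is then positive at $(t,z)=(-1,0)\in K_0$, a contradiction. ∎

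## VII. Conclusions

A softmax barrier can certify a region with far fewer half-spaces than any invariant polytope of the same accuracy. Under the assumptions of Theorems 1 and 2, unit cuts achieve invariance at Dudley's exponent. For controllable planar linear systems with a bounded input and polygonal constraints, unnormalized cuts reduce the count to $O(\log^2(1/\varepsilon))$. This suggests treating the length of each normal as a design variable in refinement.

We have not determined whether Theorem 2 extends to $n\ge3$ with exponent $(n-1)/2$, nor closed the gap between Theorem 3 and Proposition 2.
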